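\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}[lem]{Corollary}
\newtheorem{fact}[lem]{Fact}
\newtheorem{dfn}[lem]{Definition}

\newcommand{\dft}[1]{\textbf{\textit{#1}}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\set}[1]{\left\{#1\right\}}
\DeclareMathOperator{\opt}{opt}

\title{Wordle with Unrestricted Guesses over a Fixed Alphabet of\\ Four or More Letters: Two Extra Guesses Are Easy, One Is NP-hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  We study Wordle when the possible targets are listed explicitly but the allowed guesses are not. Suppose that the alphabet has a fixed size $\sigma$ and that any string may be guessed. We show that a strategy using at most two more guesses than the worst-case optimum can be found in polynomial time. We also show that this is best possible: for all fixed $g \geq 2$ and $\sigma \geq g+2$, it is NP-hard to tell whether $g$ guesses suffice or $g+2$ are needed. When guesses must instead come from a suitable fixed regular language over $\sigma \geq 3$ letters, it is NP-hard to tell whether $2$ guesses suffice or $\sigma$ are needed, although $\sigma$ guesses are always enough.
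\end{abstract}

\section{Introduction}
\label{sec:intro}

In Wordle, a player tries to name a hidden target word. After each guess, the correctly placed letters are colored green, the misplaced letters yellow, and the rest gray. Two sets of words are involved: a \emph{word list} $W$ of possible targets, and a larger \emph{dictionary} $D$ of legal guesses. We write $\opt(D,W)$ for the least number of guesses with which the player can be sure to win, and $\sigma$ for the size of the alphabet.

Rosenbaum~\cite{Rosenbaum} proved that deciding whether $\opt(D,W) \leq g$ is NP-complete, and gave an algorithm running in time $N^{O(g)}$ on instances of size $N$. He also observed that the problem stays in NP if only $W$ is listed, while $D$ is described by a finite automaton or another efficient membership test~\cite[Remark~4.3]{Rosenbaum}. His algorithm, however, loops over all of $D$. In this paper we ask how much of the algorithm can be carried over to this setting. Throughout, $W$ is an explicit list.

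The simplest implicit dictionary is the \emph{complete} one, in which every string of the right length is a legal guess. For this dictionary and a fixed alphabet, we give an exact answer. A strategy that wins within $\opt + 2$ guesses can be found in polynomial time (Theorem~\ref{thm:algorithm}). Our main result is the matching lower bound: for all fixed $2 \leq g < \sigma$, it is NP-hard to distinguish $\opt \leq g$ from $\opt \geq \min\set{g+2,\sigma}$ (Theorem~\ref{thm:hardness}). Thus, unless $\mathrm{P} = \mathrm{NP}$, polynomial running time costs exactly two guesses for each fixed $\sigma \geq 4$. The exact problem is NP-complete already for two guesses and three letters.

We then show that Theorem~\ref{thm:algorithm} does not extend to regular dictionaries, unless $\mathrm{P} = \mathrm{NP}$. A player who always guesses a word consistent with the feedback so far wins within $\sigma$ rounds. For each $\sigma \geq 3$, we construct one regular language of guesses for which it is NP-hard to do any better, even when two guesses suffice (Theorem~\ref{thm:regular}). If the alphabet and the automaton are part of the input, it is NP-hard to distinguish $\opt = 2$ from $\opt \geq \max\set{\abs{W},\sigma}^{1-\varepsilon}$ for any fixed $\varepsilon \in (0,1)$ (Theorem~\ref{thm:large}).

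\subsection{Related Work}

The closest earlier works are those of Rosenbaum~\cite{Rosenbaum} and of Lokshtanov and Subercaseaux~\cite{LS}. The latter take $D = W$. They prove NP-hardness for words of length five, hardness of approximation within a factor of $1 + 1/390$, and W[2]-hardness in the number of guesses. They also give a polynomial time algorithm for each fixed alphabet, and their third open problem asks about dictionaries given by automata. The reductions in both papers use growing alphabets and a growing number of guesses. With a listed dictionary both are unavoidable unless $\mathrm{P} = \mathrm{NP}$. In Theorems~\ref{thm:hardness} and~\ref{thm:regular}, both quantities are constants.

The bound of $\sigma$ guesses was found independently by Lokshtanov and Subercaseaux and by Hamkins~\cite{Hamkins}, who also discusses the complete dictionary. For fixed alphabets and unlisted dictionaries, we know of no earlier polynomial time guarantee that improves on this bound.

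Separating candidates by random guesses, as our algorithm does in its first round, is a classical idea; see Chv\'atal's work on Mastermind~\cite{Chvatal}. Our fixed-alphabet reductions start from the hardness of coloring rainbow-colorable hypergraphs, which is due to Guruswami and Lee~\cite{GL}. We need the edges to have small intersections, and sparsification of this kind is provided by Kun~\cite{Kun}. We claim no novelty for the resulting Lemma~\ref{lem:rainbow}, but we include a direct proof of the exact form that we use.

\section{Preliminaries}
\label{sec:preliminaries}

We use the model of~\cite{Rosenbaum}. Let $\Sigma$ be an alphabet of size $\sigma \geq 2$, let $\varnothing \neq W \subseteq D \subseteq \Sigma^d$, and put $n = \abs{W}$. We write $\abs{u}_a$ for the number of occurrences of a letter $a$ in a word $u$. Two words are \dft{anagrams} if they have the same letter counts.

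\begin{dfn}
  The \dft{green set} of a guess $u$ and a target $w$ is $G(u,w) = \set{i : u_i = w_i}$. The \dft{response} $\Omega_w(u)$ colors the positions in $G(u,w)$ green. For each letter $a$, if $w$ has $j$ occurrences of $a$ outside $G(u,w)$, then the first $j$ occurrences of $a$ in $u$ outside $G(u,w)$ are yellow (all of them, if there are fewer than $j$). The other positions are gray.
\end{dfn}

\begin{dfn}
  A \dft{strategy} maps every sequence of guesses and responses to a next guess in $D$. It \dft{wins within $g$ guesses} if, for each target $w \in W$, one of its first $g$ guesses is $w$. The least $g$ for which such a strategy exists is $\opt(D,W)$. A word of $W$ is \dft{consistent} if it would have produced all the responses seen so far.
\end{dfn}

The first lemma says what the yellow positions add to the green ones.

\begin{lem}
  \label{lem:response}
  We have $\Omega_w(u) = \Omega_{w'}(u)$ if and only if $G(u,w) = G(u,w')$ and
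  \[
    \min\set{\abs{u}_a,\abs{w}_a} = \min\set{\abs{u}_a,\abs{w'}_a} \quad \text{for all } a \in \Sigma.
  \]
  In particular, two anagrams produce the same response if and only if they have the same green set.
\end{lem}
\begin{proof}
  Exactly $\min\set{\abs{u}_a,\abs{w}_a}$ occurrences of $a$ in $u$ are green or yellow. Given the green set, this number determines the yellow occurrences, since they are the leftmost non-green ones.
\end{proof}

\begin{lem}[\cite{LS,Hamkins}]
  \label{lem:consistent}
  Suppose that in each position the words of $W$ use at most $\rho$ different letters. Then always guessing a consistent word wins within $\rho$ guesses. Hence $\opt(D,W) \leq \min\set{n,\sigma}$.
\end{lem}
\begin{proof}
  In each position, a consistent guess either reveals the correct letter or excludes a letter that was still possible. After $\rho - 1$ guesses, one letter remains in each position.
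\end{proof}

\section{An Algorithm with Two Extra Guesses}
\label{sec:algorithm}

This section establishes the upper bound.

\begin{thm}
  \label{thm:algorithm}
  Fix an alphabet $\Sigma$ of size $\sigma$. Given a list $W \subseteq \Sigma^d$ of $n$ words, one can compute in deterministic time $(nd)^{O(\sigma^2 \log \sigma)}$ a strategy for the dictionary $\Sigma^d$ that wins within $\opt(\Sigma^d,W) + 2$ guesses.
\end{thm}

We spend two guesses to confine all uncertainty to $O(\log n)$ positions. After that, there are only polynomially many essentially different guesses, and exhaustive search applies. Assume $n \geq 2$ and put $h = \sigma \lceil \log_2 n \rceil$.

\begin{lem}
  \label{lem:first-guess}
  In polynomial time one can find $u \in \Sigma^d$ such that any $w,w' \in W$ with $G(u,w) = G(u,w')$ differ in fewer than $h$ positions.
\end{lem}
\begin{proof}
  Let $u$ be uniformly random. If $w$ and $w'$ differ in $j$ positions, their green sets coincide with probability $(1-2/\sigma)^j$. For $j \geq h$ this is at most $n^{-2}$. So the expected number of pairs that violate the lemma is less than $1$.

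  Now fix the letters of $u$ one at a time without increasing the conditional expectation. This expectation is easy to compute. A pair at distance at least $h$ contributes $0$ if the fixed letters already separate its green sets. Otherwise it contributes $(1-2/\sigma)^{j'}$, where $j'$ counts the unfixed positions in which the pair differs. At the end, no violating pair is left.
\end{proof}

\begin{lem}
  \label{lem:small-dictionary}
  Suppose that the words of $C \subseteq \Sigma^d$ all agree outside a set $P$ of positions. Then there is a dictionary $D_C \supseteq C$ with $\abs{D_C} \leq \abs{C} + \sigma^{\abs{P}}(d+1)^\sigma$ and $\opt(D_C,C) = \opt(\Sigma^d,C)$. It can be listed in time polynomial in this bound.
\end{lem}
\begin{proof}
  Call two guesses \emph{similar} if they are anagrams and agree on $P$. Let $D_C$ consist of $C$ and one representative of each similarity class. To list the representatives, choose the letters on $P$ and the letter counts outside $P$, and write the latter letters in sorted order.

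  For $w,w' \in C$, whether $G(u,w) = G(u,w')$ depends only on the restriction of $u$ to $P$. By Lemma~\ref{lem:response}, similar guesses therefore split $C$ into the same response classes.

  We show by induction on $g$ that a subset of $C$ that can be won within $g$ guesses from $\Sigma^d$ can be won within $g$ guesses from $D_C$. This is clear for $g = 1$. For $g > 1$, let $u$ be the first guess of a winning strategy. If $u \in C$, keep it. If $u \notin C$, then $u$ is never the target, so each of its response classes can be won within $g-1$ guesses. In this case replace $u$ by its representative. In both cases, apply the induction hypothesis to the classes that remain to be won.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:algorithm}]
  The strategy is as follows.
  \begin{enumerate}
  \item Guess the word $u^1$ given by Lemma~\ref{lem:first-guess}.
  \item Guess any consistent word $u^2$. Let $P$ be the set of non-green positions in the response, and let $C$ be the set of words that are still consistent.
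  \item Play an optimal strategy for the word list $C$ and the dictionary $D_C$.
  \end{enumerate}
  The target and $u^2$ have the same green set with $u^1$, so $\abs{P} < h$. All words of $C$ agree with $u^2$ outside $P$. By Lemma~\ref{lem:small-dictionary}, the third step takes at most $\opt(\Sigma^d,C) \leq \opt(\Sigma^d,W)$ guesses, and $\abs{D_C} \leq (nd)^{O(\sigma\log\sigma)}$.

  On an explicit instance of size $N$, the exhaustive search of~\cite[Theorem~1]{Rosenbaum} finds a strategy winning within $g$ guesses, if there is one, in time $N^{O(g)}$. By Lemma~\ref{lem:consistent} we need only try $g \leq \sigma$. At most $n$ different sets $C$ arise, which gives the running time.
\end{proof}

\section{Two Extra Guesses Are Necessary}
\label{sec:hardness}

We now turn to the main result.

\begin{thm}
  \label{thm:hardness}
  Fix integers $2 \leq g < \sigma$ and an alphabet $\Sigma$ of size $\sigma$. Given a list $W \subseteq \Sigma^d$, it is NP-hard to distinguish $\opt(\Sigma^d,W) \leq g$ from $\opt(\Sigma^d,W) \geq \min\set{g+2,\sigma}$.
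\end{thm}

Each target in the reduction consists of several \emph{locks} followed by a \emph{clock}. The clock takes many guesses to determine, unless the player has a hint. The hint is stored in the locks, one bit in each. If a certain hypergraph has a good coloring, the first guess reads all of the locks. Otherwise, an adversary can postpone the choice of hint for one or two rounds. We describe the hypergraphs, the locks and the clock in turn. We make no attempt to optimize the constants.

\subsection{Rainbow Hypergraphs}

A hypergraph is \dft{$k$-uniform} if all its edges have $k$ vertices, and \dft{linear} if distinct edges share at most one vertex. We call it \dft{spread} if it has an edge and, for all edges $e$ and $f$, some edge is disjoint from $e \cup f$. A $K$-coloring is any map from the vertices to a set of size $K$.

\begin{lem}
  \label{lem:rainbow}
  For all integers $r,K \geq 2$ there is a $k$ such that, given a spread, linear, $k$-uniform hypergraph $H = (V,E)$, it is NP-hard to distinguish the following cases.
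  \begin{description}
  \item[Yes:] Some $r$-coloring uses every color at least twice in every edge.
  \item[No:] Every $K$-coloring is constant on the union of some three pairwise disjoint edges.
  \end{description}
\end{lem}

The proof starts from bounded-degree Label Cover. The following standard fact comes from applying parallel repetition~\cite{Raz} to the bounded-occurrence form~\cite{Feige} of the PCP theorem~\cite{AS,ALMSS}.

\begin{fact}
  \label{fact:label-cover}
  For every $\delta \in (0,1)$ there are $q$ and $\Delta$ for which the following problem is NP-hard. The input is a bipartite graph with sides $X,Y$ and all degrees between $1$ and $\Delta$, and a map $\pi_{xy} : [q] \to [q]$ for each edge $xy$. A labeling $\ell : X \cup Y \to [q]$ satisfies $xy$ if $\pi_{xy}(\ell(x)) = \ell(y)$. The task is to distinguish the case that some labeling satisfies all edges from the case that every labeling satisfies less than a $\delta$ fraction of them.
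\end{fact}

Linearity will come from a gadget of constant size.

\begin{lem}
  \label{lem:gadget}
  For all $k,K,J \geq 2$ there are an integer $s$ and disjoint families $F_1,\ldots,F_J \subseteq [s]^k$ such that:
  \begin{enumerate}
  \item each tuple in $\bigcup_j F_j$ has $k$ distinct entries, and the entry sets of two different tuples in this union share at most one element;
  \item each $F_j$ meets every \emph{box}, that is, every set $R_1 \times \cdots \times R_k \subseteq [s]^k$ with all $\abs{R_i} \geq s/K$.
  \end{enumerate}
\end{lem}
\begin{proof}
  Put $p = K^{-k}/2$. We add tuples one at a time, at most $ks/p$ to each family. Call a tuple \emph{admissible} if its entries are distinct and it shares at most one entry with each tuple chosen earlier. A uniformly random tuple is inadmissible with probability at most
  \[
    \frac{k^2}{s} + \frac{Jks}{p} \cdot k^2 \left(\frac{k}{s}\right)^2,
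  \]
  which is at most $p$ for large $s$. It lies in any given box with probability at least $2p$. By averaging, some admissible tuple lies in at least a $p$ fraction of the boxes that the current family does not yet meet. Add this tuple. There are at most $2^{ks}$ boxes, and $2^{ks}(1-p)^{ks/p} < 1$, so the family meets all of them within $ks/p$ steps.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rainbow}]
  Put $t = r \ln K$, and take an instance from Fact~\ref{fact:label-cover} with $\delta = 1/(Kt^2)$. We use the long code~\cite{BGS} and a list decoding argument in the style of~\cite{LY}.

  \emph{Step 1: a hypergraph of bounded degree.} For $A \subseteq [r]^q$, let
  \[
    M(A) = \set{i \in [q] : \set{\alpha_i : \alpha \in A} \neq [r]}.
  \]
  The hypergraph $H_1$ has vertex set $X \times [r]^q$. It has an edge $(\set{x} \times A) \cup (\set{x'} \times A')$ whenever $x$ and $x'$ are (possibly equal) neighbors of some $y \in Y$, the sets $A,A'$ are nonempty, and
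  \begin{equation}
    \label{eqn:edge}
    \pi_{xy}(M(A)) \cap \pi_{x'y}(M(A')) = \varnothing.
  \end{equation}
  Taking $A = A' = [r]^q$ shows that $H_1$ has an edge.

  Suppose that $\ell$ satisfies all constraints, and give $(x,\alpha)$ the color $\alpha_{\ell(x)}$. By~\eqref{eqn:edge}, each edge has $\ell(x) \notin M(A)$ or $\ell(x') \notin M(A')$. So each edge contains all $r$ colors.

  Conversely, suppose that some $K$-coloring of $H_1$ has no monochromatic edge. Let $c_x$ be a most frequent color on $\set{x} \times [r]^q$, and let $\set{x} \times A_x$ be the part with this color. Then
  \[
    1/K \leq \abs{A_x}/r^q \leq (1-1/r)^{\abs{M(A_x)}},
  \]
  so $\abs{M(A_x)} \leq t$. If $x,x'$ are neighbors of $y$ and $c_x = c_{x'}$, then~\eqref{eqn:edge} must fail for $A_x$ and $A_{x'}$. In particular, every $M(A_x)$ is nonempty. Label each $x$ with a random element of $M(A_x)$. Independently, label each $y$ with $\pi_{x'y}(i)$, for a random neighbor $x'$ and a random $i \in M(A_{x'})$. Two independent random neighbors $x,x'$ of $y$ have $c_x = c_{x'}$ with probability at least $1/K$. Hence the expected fraction of satisfied constraints at each $y$ is at least $1/(Kt^2) = \delta$. So in the second case of Fact~\ref{fact:label-cover}, every $K$-coloring of $H_1$ has a monochromatic edge.

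  \emph{Step 2: linearity.} Each edge of $H_1$ meets a bounded number of others. We can therefore greedily give each edge $e$ a tag $j(e) \in [J]$, for a constant $J$, so that distinct intersecting edges have different tags. Let $k = 4r^q$, and apply Lemma~\ref{lem:gadget}. The hypergraph $H_2$ has vertex set $V(H_1) \times [s]$. For each edge $e$ of $H_1$, fix a sequence $v_1,\ldots,v_k$ of vertices of $e$ in which each of them occurs at least twice. For each $z \in F_{j(e)}$, add the edge $\set{(v_1,z_1),\ldots,(v_k,z_k)}$ to $H_2$.

  These edges have size $k$. If two different edges of $H_2$ intersect, then they come from equal or intersecting edges of $H_1$, and hence from different tuples. So $H_2$ is linear.

  Take a coloring of $H_1$ with all $r$ colors in every edge, and give $(v,z)$ the color of $v$. Then every edge of $H_2$ has every color at least twice. Conversely, given a $K$-coloring of $H_2$, give $v$ a most frequent color on $\set{v} \times [s]$, and let $\set{v} \times R_v$ be the part with this color. If $e$ is monochromatic in $H_1$, then a tuple in $F_{j(e)} \cap (R_{v_1} \times \cdots \times R_{v_k})$ gives a monochromatic edge of $H_2$.

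  \emph{Step 3: copies.} Let $H$ be the disjoint union of $2K+1$ copies of $H_2$. It is spread. If every copy contains a monochromatic edge, then three of these edges have the same color. All three steps take polynomial time.
\end{proof}

\subsection{Locks}

For the rest of this section, put
\[
  \lambda = \min\set{2,\sigma-g} \quad\text{and}\quad \tau = g + \lambda = \min\set{g+2,\sigma}.
\]
Note that $\sigma \geq \lambda + 2$. Let $H = (V,E)$ be an instance from Lemma~\ref{lem:rainbow} with $r = \sigma$ and $K = \sigma^2$. We identify $\sigma$-colorings of $V$ with words in $\Sigma^V$. Fix linear orders $<$ on $\Sigma$ and $\prec$ on $E$.

\begin{dfn}
  Let $T = \set{a < b < c} \subseteq \Sigma$, and let $e,f$ be disjoint edges. The \dft{lock} $y(T,e,f) \in \Sigma^V$ has the letter $a$ on $e$, the letter $b$ on $f$, and the letter $c$ elsewhere. Its \dft{bit} $\beta(y(T,e,f))$ is $1$ if $e \prec f$, and $0$ otherwise. We write $\Lambda$ for the set of all locks.
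\end{dfn}

Since $H$ is spread, all three letters of $T$ occur in $y(T,e,f)$. So a lock determines $T$, $e$ and $f$, and $\beta$ is well defined. Since $H$ is uniform, locks with the same $T$ are anagrams.

\begin{lem}
  \label{lem:lock-yes}
  In the Yes case, there is $\chi \in \Sigma^V$ such that the sets $G(\chi,y)$, for $y \in \Lambda$, are all different.
\end{lem}
\begin{proof}
  Let $\chi$ be the promised coloring, and let $y = y(T,e,f)$. At least two positions of $e$ are green with the letter $a$, and at least two positions of $f$ are green with the letter $b$. An edge disjoint from $e \cup f$ contains a green $c$. No other letter is green, so the green set determines $T$. By linearity, the green $a$'s then determine $e$, and the green $b$'s determine $f$.
\end{proof}

\begin{lem}
  \label{lem:lock-no}
  In the No case, an adversary who receives $x^1,\ldots,x^\lambda \in \Sigma^V$ one at a time can choose, on receiving $x^j$, a set $\Lambda_j \subseteq \Lambda$ so that:
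  \begin{enumerate}
  \item $\Lambda_1 \supseteq \Lambda_\lambda$, and $\Lambda_1$ consists of anagrams;
  \item $G(x^j,y)$ is the same for all $y \in \Lambda_j$;
  \item $\beta$ takes both values on $\Lambda_\lambda$.
  \end{enumerate}
\end{lem}
\begin{proof}
  Call $S \subseteq V$ \emph{rich} if every $\sigma$-coloring of $S$ is constant on the union of three pairwise disjoint edges contained in $S$. Let $\Lambda(T,S)$ be the set of locks $y(T,e,f)$ with $e,f \subseteq S$.

  \begin{description}
  \item[Claim.] If $S$ is rich, then for every triple $T$ and every $x \in \Sigma^V$, two locks in $\Lambda(T,S)$ have different bits and the same green set with $x$.
  \item[Proof of Claim.] Let $e_1 \prec e_2 \prec e_3$ be pairwise disjoint edges in $S$ on whose union $x$ has a constant value $\xi$. With $T = \set{a<b<c}$, take
    \[
      \begin{array}{ll}
        y(T,e_1,e_2) \text{ and } y(T,e_2,e_1) & \text{if } \xi \notin \set{a,b},\\
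        y(T,e_2,e_3) \text{ and } y(T,e_2,e_1) & \text{if } \xi = a,\\
        y(T,e_1,e_2) \text{ and } y(T,e_3,e_2) & \text{if } \xi = b.
      \end{array}
    \]
    In each line the bits are $1$ and $0$. The two locks differ only inside $e_1 \cup e_2 \cup e_3$, and neither has the letter $\xi$ at a position where they differ. So their green sets agree.
  \end{description}

  If $\lambda = 1$, apply the claim to $x^1$, the rich set $V$, and any $T$. Let $\Lambda_1$ be the resulting pair.

  Suppose $\lambda = 2$, so that $\sigma \geq 4$. For some letter $\xi$, the set $S = \set{v : x^1_v = \xi}$ is rich. Indeed, otherwise each of these $\sigma$ sets has a $\sigma$-coloring showing that it is not rich. Using disjoint palettes, these combine into a $\sigma^2$-coloring of $V$ that contradicts the No case. Choose a triple $T$ with $\xi \notin T$, and put $\Lambda_1 = \Lambda(T,S)$. These locks agree outside $S$ and have no green position in $S$, so they have the same green set with $x^1$. On receiving $x^2$, let $\Lambda_2$ be the pair given by the claim.
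\end{proof}

\subsection{The Clock}

Fix $\tau$ letters of $\Sigma$. Let $Z_0$ be the set of words of length $\tau\sigma^{\tau-1}$ in which each of these letters occurs exactly $\sigma^{\tau-1}$ times. These words are anagrams, and their number depends only on $\sigma$ and $\tau$.

\begin{dfn}
  Let $z \in Z_0$, and let $I$ be a set of positions on which $z$ has exactly $j \geq 1$ different letters, each occurring there $\sigma^{j-1}$ times. The words obtained from $z$ by permuting its letters on $I$ form a \dft{cell of rank $j$}.
\end{dfn}

Thus $Z_0$ is a cell of rank $\tau$, and a cell of rank $1$ is a single word. The words in a cell of rank $j$ use at most $j$ letters in each position.

\begin{lem}
  \label{lem:clock}
  Let $Z$ be a cell of rank $j \geq 2$, and let $x$ be any word over $\Sigma$ of length $\tau\sigma^{\tau-1}$. There is a cell $Z' \subseteq Z$ of rank $j-1$ such that $x \notin Z'$ and $G(x,z)$ is the same for all $z \in Z'$.
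\end{lem}
\begin{proof}
  Let $I$ be the set of $j\sigma^{j-1}$ positions that defines $Z$. By the pigeonhole principle, $x$ has a constant value $\xi$ on some $I' \subseteq I$ of size $(j-1)\sigma^{j-2}$. Among the $j$ letters used on $I$, choose $j-1$ that differ from $\xi$. Some $z' \in Z$ has each of the chosen letters exactly $\sigma^{j-2}$ times on $I'$. Let $Z'$ be the cell defined by $z'$ and $I'$. Its words agree with each other outside $I'$, and differ from $x$ everywhere on the nonempty set $I'$.
\end{proof}

\subsection{The Reduction}

\begin{proof}[Proof of Theorem~\ref{thm:hardness}]
  Fix a constant $B \geq 1$ and a surjection $\eta$ from $\set{0,1}^B$ onto the set of cells of rank $g-1$. The word list consists of concatenations of $B$ locks and a clock word:
  \[
    W = \set{y^1 \cdots y^B z \;:\; y^1,\ldots,y^B \in \Lambda,\ z \in \eta\bigl(\beta(y^1),\ldots,\beta(y^B)\bigr)}.
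  \]
  It has at most $(\sigma^3\abs{E}^2)^B \abs{Z_0}$ words, and it can be listed in polynomial time.

  In the Yes case, the player first guesses $B$ copies of the word $\chi$ from Lemma~\ref{lem:lock-yes}, followed by any clock word. The response determines $y^1,\ldots,y^B$, and therefore a cell of rank $g-1$ that contains $z$. By Lemma~\ref{lem:consistent}, another $g-1$ guesses suffice.

  In the No case, fix any strategy. We answer its first $\tau-1$ guesses by constructing nonempty sets of anagrams $Q_1 \supseteq \cdots \supseteq Q_{\tau-1}$, such that all words of $Q_j$ have the same green set with guess $j$. By Lemma~\ref{lem:response} they then produce the same response, and this is our answer in round $j$.

  In every round $j \leq \tau-1$, apply Lemma~\ref{lem:clock} to the clock part of the guess. This gives a cell $Z_j \subseteq Z_{j-1}$ of rank $\tau-j$. In the rounds $j \leq \lambda$, also run the adversary of Lemma~\ref{lem:lock-no} separately on each of the $B$ lock parts. This gives sets $\Lambda^1_j,\ldots,\Lambda^B_j$, and we put
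  \[
    Q_j = \Lambda^1_j \times \cdots \times \Lambda^B_j \times Z_j.
  \]
  Since $g \geq 2$, we have $\lambda + 1 \leq \tau - 1$. The cell $Z_{\lambda+1}$ chosen in round $\lambda+1$ has rank $g-1$, so it equals $\eta(b_1,\ldots,b_B)$ for some bits $b_i$. In that round, choose $y^i \in \Lambda^i_\lambda$ with $\beta(y^i) = b_i$. For $\lambda < j \leq \tau-1$, put
  \[
    Q_j = \set{y^1} \times \cdots \times \set{y^B} \times Z_j.
  \]

  These sets have the required properties, and $Q_{\tau-1} \subseteq Q_{\lambda+1} \subseteq W$. The word $w \in Q_{\tau-1}$ is thus a target that produces all our answers. By Lemma~\ref{lem:clock}, its clock part differs from that of each of the first $\tau-1$ guesses. Hence $\opt(\Sigma^d,W) \geq \tau$.
\end{proof}

Together with Theorem~\ref{thm:algorithm} and membership in NP~\cite[Remark~4.3]{Rosenbaum}, this classifies the gap problems for the complete dictionary.

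\begin{cor}
  Fix integers $2 \leq g < g' \leq \sigma$. Given a list $W \subseteq \Sigma^d$, distinguishing $\opt(\Sigma^d,W) \leq g$ from $\opt(\Sigma^d,W) \geq g'$ is NP-hard if $g' \leq g+2$, and can be done in polynomial time if $g' \geq g+3$. Deciding whether $\opt(\Sigma^d,W) \leq g$ is NP-complete.
\end{cor}

The omitted cases are trivial: one guess suffices only if $n = 1$, and $\sigma$ guesses always suffice.

\section{Regular Dictionaries}
\label{sec:regular}

Theorem~\ref{thm:algorithm} uses the freedom to choose the letters of a guess independently. Without this freedom, it can be NP-hard to improve on Lemma~\ref{lem:consistent} at all.

\subsection{Fixed Alphabets}

\begin{thm}
  \label{thm:regular}
  For every $\sigma \geq 3$ there is a regular language $L$ over an alphabet $\Sigma$ of size $\sigma$ with the following property. Given a list $W \subseteq L \cap \Sigma^d$, it is NP-hard to distinguish $\opt(L \cap \Sigma^d,W) = 2$ from $\opt(L \cap \Sigma^d,W) = \sigma$.
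\end{thm}
\begin{proof}
  We first remove the yellow feedback. Identify $\Sigma$ with the integers modulo $\sigma$, and let $\varphi$ replace each letter $a$ by the word $a,a+1,\ldots,a+\sigma-1$. Images of words of equal length are anagrams, and images of different letters disagree in every position. By Lemma~\ref{lem:response}, Wordle on $(\varphi(D_0),\varphi(W_0))$ is therefore equivalent to the game on $(D_0,W_0)$ in which the player sees only green sets. Since $\varphi$ preserves regularity, it suffices to prove the theorem for the latter game.

  \emph{The language.} Put $m = \sigma-2$ and $r = m+1$, and rename the letters $0,1,a_1,\ldots,a_m$. A \emph{block} is a word of length $2^m$ whose positions are indexed by $t \in \set{0,1}^m$. For $s \in \set{0,1}^m$ and a \emph{data bit} $b \in \set{0,1}$, define the block $B_s(b)$ by
  \[
    B_s(b)_t =
    \begin{cases}
      b & \text{if } t = s,\\
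      a_i & \text{if } t \text{ and } s \text{ first differ in coordinate } i.
    \end{cases}
  \]
  An \emph{open} block consists entirely of the letter $1$, and a \emph{closed} block entirely of the letter $a_1$. For $c \in [r]$, let $P_c$ consist of $r$ blocks, of which the $c$th is open and the others are closed. The language is
  \[
    L_0 = \set{P_1,\ldots,P_r}^* \;\cup \bigcup_{s \in \set{0,1}^m} \set{B_s(0),B_s(1)}^*.
  \]

  \emph{The word list.} Let $H = (V,E)$ be an instance from Lemma~\ref{lem:rainbow} with this $r$ and with $K = r^m$. Our words have $r\abs{V}$ blocks, indexed by $V \times [r]$ in lexicographic order. There are two kinds of legal guesses of this length. The \emph{probe} of a coloring $\chi : V \to [r]$ has the blocks $(v,\chi(v))$ open and all others closed. A word of \emph{type $s$} consists of blocks $B_s(0)$ and $B_s(1)$.

  For $s \in \set{0,1}^m$, $e \in E$ and $c \in [r]$, let $w(s,e,c)$ be the word of type $s$ with data bit $1$ exactly in the blocks $e \times \set{c}$. The word list consists of all these words.

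  \emph{The Yes case.} Guess the probe of the promised coloring $\chi$. Against the target $w(s,e,c)$, position $t$ of the open block $(v,\chi(v))$ is green if and only if $t = s$, $v \in e$ and $\chi(v) = c$. At least two vertices $v$ qualify. So the green set determines $s$ and $c$, and by linearity it determines $e$. The second guess wins. As there is more than one target, $\opt = 2$.

  \emph{The No case.} We record two facts about green sets. Let $o_s$ be the word of type $s$ whose data bits are all $0$.
  \begin{enumerate}
  \item A probe agrees with $o_s$ exactly at the positions $t$ with $t_1 \neq s_1$ in its closed blocks.
  \item Suppose that $s$ and $s'$ first differ in coordinate $j$. Whatever their data bits, words of types $s$ and $s'$ agree exactly at the positions $t$, in every block, that differ from $s'$ in one of the first $j-1$ coordinates. Indeed, at such positions both have the same letter $a_i$ with $i<j$. At every other position, exactly one of them has the letter $a_j$.
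  \end{enumerate}
  The adversary chooses $s$ one coordinate at a time. In round $i \leq m$, it sets $s_i = 1-s'_i$ if the guess has type $s'$, and $s_i = 0$ if the guess is a probe. It answers with the green set of the guess and $o_s$. By the two facts, this set does not depend on $s_{i+1},\ldots,s_m$.

  Let $\chi_1,\ldots,\chi_p$, where $p \leq m$, be the colorings probed in these rounds. Their product is a coloring with at most $K$ colors. So there are distinct edges $e,f$ such that each $\chi_i$ is constant on $e \cup f$. Since $r > p$, some $c \in [r]$ differs from all these constant values. The blocks $(e \cup f) \times \set{c}$ were then closed in every probe, and a closed block matches neither data bit. Together with the second fact, this shows that $w(s,e,c)$ and $w(s,f,c)$ have the same green sets as $o_s$ in all $m$ rounds.

  Both words are consistent, so neither has been guessed. Guess $m+1$ misses one of them. Hence $\opt \geq m+2 = \sigma$, and equality holds by Lemma~\ref{lem:consistent}.
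\end{proof}

\subsection{Growing Alphabets}

So far we have suppressed the yellow feedback. Our last reduction uses only yellow feedback against the guesses outside $W$, through the rule for repeated letters. We need the following result of Zuckerman~\cite{Zuckerman}, which derandomizes a reduction of Feige and Kilian~\cite{FK}.

\begin{fact}
  \label{fact:chromatic}
  For every $\delta \in (0,1/2)$, it is NP-hard to distinguish $n$-vertex graphs with chromatic number at most $n^\delta$ from those with chromatic number at least $n^{1-\delta}$.
\end{fact}

\begin{thm}
  \label{thm:large}
  Fix $\varepsilon \in (0,1)$. Given an alphabet of size $\sigma$, a deterministic finite automaton accepting $D \subseteq \Sigma^d$, and a list $W \subseteq D$ of $n$ words, it is NP-hard to distinguish $\opt(D,W) = 2$ from $\opt(D,W) \geq \max\set{n,\sigma}^{1-\varepsilon}$.
\end{thm}
\begin{proof}
  Take a graph $(V,E)$ from Fact~\ref{fact:chromatic} with $\delta = \varepsilon/4$, and put $q = \lfloor n^\delta \rfloor$. We may assume that $n$ is large and $E \neq \varnothing$. We may also assume that no vertex is isolated, since joining such a vertex to one other vertex does not change the chromatic number.

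  Let $\Sigma = (V \times [q]) \cup \set{\bot}$. Fix a word $p$ consisting of exactly $\deg(v)-1$ copies of each letter $(v,c)$. Our words have three segments. The first is indexed by $E \times [q]$, the second has the length of $p$, and the third has length $q$. There is one target for each vertex $v$:
  \[
    w_v = \bot \cdots \bot \;\; p \;\; (v,1)\cdots(v,q).
  \]
  A \emph{probe} is a word that has $(v,c)$ or $(v',c)$ at each position $(\set{v,v'},c)$ of the first segment, and $\bot$ throughout the other two segments. The dictionary consists of the targets and all probes. It is accepted by a deterministic automaton with $O(nd)$ states.

  A probe \emph{saturates} $(v,c)$ if it contains this letter $\deg(v)$ times, which is the most it can. It \emph{covers} $v$ if it saturates some $(v,c)$. We also say that the guess $w_v$ covers $v$ alone. For each $c$, the vertices $v$ with $(v,c)$ saturated form an independent set. So the vertices covered by any one guess induce a $q$-colorable subgraph.

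  A probe never has a green position. The letter $(v,c)$ occurs $\deg(v)$ times in $w_v$ and $\deg(v)-1$ times in every other target, while $\bot$ occurs equally often in all targets. By Lemma~\ref{lem:response}, the targets of uncovered vertices all give the same response to a probe, and the target of each covered vertex gives a response of its own. The same holds for the guess $w_v$. Against any other target, its green set is the first two segments, and each letter $(v',c)$ is green or yellow exactly $\deg(v')-1$ times.

  Suppose that the graph has a proper $q$-coloring. At position $(\set{v,v'},c)$, use the endpoint of color $c$ if there is one, and either endpoint otherwise. This probe covers every vertex, so $\opt = 2$.

  Suppose that the chromatic number is at least $n^{1-\delta}$. The adversary always gives the common response of the uncovered vertices. After fewer than $n^{1-\delta}/q$ guesses, some vertex has never been covered. Its target is consistent and has not been guessed. So $\opt \geq n^{1-2\delta}$. Since $n < \sigma \leq 2n^{1+\delta}$, this is at least $\sigma^{1-\varepsilon}$ for large $n$.
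\end{proof}

\section{Conclusion and Questions}
\label{sec:conclusion}

Fix an alphabet of size $\sigma \geq 4$ and assume $\mathrm{P} \neq \mathrm{NP}$. On explicit word lists, the least additive error achievable in polynomial time is $2$ for the complete dictionary, and $\sigma-2$ for the worst regular dictionary. We leave three questions open.

\begin{enumerate}
\item Which additive errors between these two values occur for regular languages? Can the value be computed from an automaton for the language?
\item Can a strategy within two guesses of optimal for the complete dictionary be found in time $f(\sigma)(nd)^{O(1)}$?
\item Our reductions use long words. For the complete dictionary and a growing alphabet, how does the best approximation guarantee depend on the word length?
\end{enumerate}

\end{document}
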